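# A Short Proof of Fast Rates for Restarted Stochastic Primal-Dual Algorithms without Bilinear Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Xu, Lin, Zhang and Yang showed that stochastic descent-ascent, restarted at exact dual best responses, reduces the primal gap at rate $O(1/T)$ when the primal objective and the dual penalty are strongly convex. They also obtained intermediate rates, with high probability, under a local error bound. We give short proofs of both results for the original algorithms, hypotheses and constants. Both follow from one pathwise inequality, in which the sample-dependent dual comparator meets the noise in a single inner product. No auxiliary projected iterates or conjugate duality are needed, and the only result quoted is the scalar Azuma inequality, for the second theorem. The same argument also removes the Lipschitz assumption on the coupling.

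## 1 Introduction

Consider the saddle-point problem
$$
\min_{x\in X}\max_{y\in Y}\ f(x,y):=y^\top\ell(x)-\phi^*(y)+g(x),\qquad Y=\operatorname{dom}\phi^*, \tag{1}
$$
where $f$ is convex in $x$ and concave in $y$, and the map $\ell$ may be nonlinear and nonsmooth. The aim is to minimize $P(x)=\max_{y\in Y}f(x,y)$ using stochastic subgradients of $f$. A typical instance is distributionally robust learning, where $\ell(x)$ lists the losses on $n$ examples and $y$ reweights them.

Projected stochastic descent-ascent solves (1) at rate $O(1/\sqrt T)$. Yan et al. (2019) run it in epochs, and begin each epoch at the previous primal average together with its best response
$$
\mathcal A(x)=\arg\max_{y\in Y}f(x,y).
$$
Their main theorem (Theorem 2 there) says that $O(1/(\mu\epsilon))$ steps give expected primal gap $\epsilon$ when $P$ is $\mu$-strongly convex and $\phi^*$ is strongly convex. Their Theorem 3 is a high-probability extension to local error bounds and uniformly convex $\phi^*$.

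**Our contribution** is a simpler proof of these two theorems, which keep their numbers here. We retain the original induction over epochs, including the absorption of the dual distance into the primal gap. Three other parts are no longer needed.

- The original proof runs two extra projected sequences driven by the noise and combines four regret inequalities. We use only the algorithm's own iterates and the sum of the dual errors.
- It controls $\mathcal A$ through the identity $\mathcal A=\nabla\phi\circ\ell$ and the duality between uniform convexity and Hölder smoothness. We add two instances of the definition of uniform convexity.
- Under the error bound, it compares with a projection onto a sublevel set, imports a lemma about that projection, and carries an additive error through the induction. We compare with the nearest minimizer. This also improves the accuracy from $2\epsilon$ to $\epsilon$.

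The whole proof of the main theorem consists of Lemmas 1 and 2, each proved in a few lines, and the computation in Section 4.1. Section 4.3 contains strengthenings on which the two theorems do not depend.

## 2 Related Work

The auxiliary sequences, often called ghost iterates, are due to Nemirovski et al. (2009). They remain a standard way to handle a comparator that depends on the samples; see Neu and Okolo (2024). Summing the noise first is also a known device. Bach and Levy (2019, Theorem B.1) apply the Fenchel–Young inequality to the summed noise. Wolter and Sutter (2026, Appendix G.1) recenter the noise at the initial point to bound a gap on a compact domain. Lemma 2.4 of Alacaoglu and Malitsky (2021) is closely related. We use this device in the dual block only, centered at the restart point, so that its cost is a multiple of the primal gap.

Halving the error in each epoch follows Hazan and Kale (2011) and, under error bounds, Xu et al. (2017) and Yang and Lin (2018). The closest later result is that of Yan et al. (2020), who obtain an $O(1/T)$ duality gap without exact dual updates. They require every $f(\cdot,y)$ to be strongly convex, so their theorem does not cover the case where only $P$ is. Their proof also has to show that best responses lie inside shrinking balls. Zhang and Lan (2020) obtain $O(1/\epsilon)$ complexity for strongly convex nested problems with smooth outer functions, using a different algorithm and oracle. We know of no proof of the two theorems treated here, under their own hypotheses, other than the original.

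Dimension-free tail bounds for vector martingales are classical (Pinelis, 1994). Rakhlin and Sridharan (2015) derive them from a deterministic inequality and the scalar Azuma bound. Inequality (8) below is a variant of their inequality (3), proved without a projection step.

## 3 Preliminaries

Norms are Euclidean, and $\Pi_C$ is the projection onto $C$. The sets $X$ and $Y$ are closed and convex. The functions $g$, $\ell_i$ and $\phi^*$ are lower semicontinuous and convex, and $f$ is finite and convex-concave on $X\times Y$. Let $X^*\ne\emptyset$ be the set of minimizers of $P$, let $P^*$ be the minimum value, and put
$$
\Delta(x)=P(x)-P^*.
$$

**Definition 1.** $P$ satisfies the *local error bound* (LEB) with $c>0$ and $\theta\in[0,1]$ if $\operatorname{dist}(x,X^*)\le c\,\Delta(x)^\theta$ whenever $\Delta(x)\le\epsilon$.

The following are the standing hypotheses of Yan et al. (2019).

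**Assumption 1.**

1. The initial point $\bar x_0\in X$ satisfies $\Delta(\bar x_0)\le\epsilon_0$.
2. At $(x,y)$ the oracle returns $(u,w)$ with $\|u\|\le M$ and $\|w\|\le B$. Given the past, the mean $\bar u$ of $u$ is a subgradient of $f(\cdot,y)$ at $x$, and the mean $\bar w$ of $w$ is a supergradient of $f(x,\cdot)$ at $y$.
3. For some $\lambda>0$ and $p\ge2$, and all $y,y'\in Y$ and $\zeta\in\partial\phi^*(y)$,
$$\phi^*(y')\ge\phi^*(y)+\langle\zeta,y'-y\rangle+\tfrac\lambda2\|y'-y\|^p .$$
We write $v=1/(p-1)$ and $L=\lambda^{-v}$.
4. The map $\ell$ is $G$-Lipschitz on $X$.

Item 3 makes $\mathcal A(x)$ well defined and gives the following estimate, proved in Appendix A.

**Lemma 1.** *For all $x,x'\in X$,*
$$
\|\mathcal A(x)-\mathcal A(x')\|\le L\|\ell(x)-\ell(x')\|^v\le LG^v\|x-x'\|^v .
$$

**Remark.** The original paper also allows $v=0$, meaning that any two subgradients of $\phi$ differ by at most $L$. Lemma 1 is then the hypothesis itself, and the proof of Theorem 3 applies unchanged.

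## 4 Main Results

We treat strongly convex $P$ first, then the LEB condition, and finally remove Assumption 1(4). Throughout, $0<\epsilon<\epsilon_0$,
$$
\epsilon_s=2^{-s}\epsilon_0,\qquad S=\lceil\log_2(\epsilon_0/\epsilon)\rceil,\qquad\text{so that }\ \epsilon_S\le\epsilon<\epsilon_{S-1}.
$$
Both algorithms have the following form.

> **Restarted stochastic primal-dual method** (Yan et al., 2019). For $s=1,\dots,S$:
>
> 1. Set $x_0=\bar x_{s-1}$ and $y_0=\mathcal A(x_0)$.
> 2. For $t=0,\dots,T-1$, obtain $(u_t,w_t)$ from the oracle at $(x_t,y_t)$, and set
> $$x_{t+1}=\Pi_{X'}(x_t-\eta_xu_t),\qquad y_{t+1}=\Pi_{Y'}(y_t+\eta_yw_t).$$
> 3. Set $\bar x_s=\frac1T\sum_{t<T}x_t$.

With $a=\epsilon_{s-1}$, the parameters of epoch $s$ are these.

| | RSPD$^{\rm sc}$ | RSPD |
|---|---|---|
| $\eta_x$ | $2a/(45M^2)$ | $a/(40M^2)$ |
| $\eta_y$ | $2a/(45B^2)$ | $a/(40B^2)$ |
| $T$ | $2^{s-1}T_1$ | the same in every epoch |
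| $X'$ | $X$ | points of $X$ within $R_{x,s}=2^{1-s}R_{x,1}$ of $x_0$ |
| $Y'$ | $Y$ | points of $Y$ within $R_{y,s}=LG^vR_{x,s}^v$ of $y_0$ |

### 4.1 Restarted Stochastic Primal-Dual Algorithm for Strongly Convex $P$

Fix an epoch and write $\bar x=\bar x_s$. To bound $P(\bar x)$ we must compare the dual iterates with $y=\mathcal A(\bar x)$. This point depends on the dual errors $e_t=\bar w_t-w_t$, so $\langle e_t,y-y_t\rangle$ need not have mean zero. However, the same $y$ appears at every step. With $Z_t=\sum_{i<t}e_i$,
$$
\sum_{t<T}\langle e_t,y-y_t\rangle=\langle Z_T,y-y_0\rangle+\sum_{t<T}\langle e_t,y_0-y_t\rangle ,
$$
and the last sum does not involve $y$.

Let $x^*$ be the minimizer nearest to $x_0$, and define
$$
m_t=\langle\bar u_t-u_t,x_t-x^*\rangle+\langle e_t,y_0-y_t\rangle .
$$
Both $e_t$ and $m_t$ are martingale differences, since $x^*,y_0,x_t,y_t$ are known before the oracle call at step $t$. The usual telescoping argument gives the next lemma; see Appendix B.

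**Lemma 2.** *If $x^*\in X'$, then on every sample path and for all $y\in Y'$,*
$$
f(\bar x,y)-P^*\le\frac{\|x_0-x^*\|^2}{2\eta_xT}+\frac{\|y-y_0\|^2}{2\eta_yT}+\frac{\eta_xM^2+\eta_yB^2}{2}+\frac{\langle Z_T,y-y_0\rangle}{T}+\frac1T\sum_{t<T}m_t . \tag{2}
$$

**Theorem 2** (Yan et al., 2019). *Let Assumption 1 hold with $v=1$, and let $P$ be $\mu$-strongly convex. If*
$$
T_1\ge\frac{\max\{405M^2,\ 810L^2G^2B^2\}}{\mu\epsilon_0},
$$
*then RSPD$^{\rm sc}$ achieves $\mathbb E[P(\bar x_S)-P^*]\le\epsilon$ in fewer than $2T_1\epsilon_0/\epsilon$ iterations. For $T_1$ at the threshold, this is $O(1/(\mu\epsilon))$.*

**Remark.** The only probabilistic facts used are that martingale differences have mean zero and are orthogonal.

*Proof.* Put $\kappa=L^2G^2/\mu$. Strong convexity and Lemma 1 give, for all $x\in X$,
$$
\|x-x^*\|^2\le\frac2\mu\Delta(x),\qquad\|\mathcal A(x)-\mathcal A(x^*)\|^2\le2\kappa\,\Delta(x). \tag{3}
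$$
In every epoch the parameters satisfy
$$
\eta_xT\ge18/\mu,\qquad\eta_yT\ge36\kappa,\qquad\eta_xM^2=\eta_yB^2=2a/45. \tag{4}
$$
Take $y=\mathcal A(\bar x)$ in (2), so that the left side is $\Delta(\bar x)$. Young's inequality, and (3) together with $y_0=\mathcal A(x_0)$, give
$$
\langle Z_T,y-y_0\rangle\le\frac{\|y-y_0\|^2}{2\eta_y}+\frac{\eta_y}2\|Z_T\|^2,\qquad\|y-y_0\|^2\le4\kappa\big(\Delta(\bar x)+\Delta(x_0)\big).
$$
Hence, by (3) and (4),
$$
\Delta(\bar x)\le\frac{\Delta(x_0)}{18}+\frac{\Delta(\bar x)+\Delta(x_0)}9+\frac{2a}{45}+\frac{\eta_y\|Z_T\|^2}{2T}+\frac1T\sum_{t<T}m_t . \tag{5}
$$
Move $\Delta(\bar x)/9$ to the left and take expectations. Since $\mathbb E\,m_t=0$ and $\mathbb E\|Z_T\|^2=\sum_t\mathbb E\|e_t\|^2\le TB^2$,
$$
\tfrac89\,\mathbb E\Delta(\bar x)\le\tfrac16\,\mathbb E\Delta(x_0)+\tfrac1{15}\,a .
$$
So $\mathbb E\Delta(x_0)\le a$ implies $\mathbb E\Delta(\bar x)\le\frac{21}{80}a\le a/2$. By induction, $\mathbb E\Delta(\bar x_S)\le\epsilon_S\le\epsilon$. The number of iterations is $(2^S-1)T_1<2T_1\epsilon_0/\epsilon$. ∎

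### 4.2 RSPD under the LEB Condition

The second theorem also follows from (2). We use Azuma's inequality (Azuma, 1967): if $D_0,\dots,D_{T-1}$ are real martingale differences with $|D_t|\le b$, and $\delta\in(0,1)$, then $\sum_tD_t\le b\sqrt{2T\ln(1/\delta)}$ with probability at least $1-\delta$.

**Theorem 3** (Yan et al., 2019, with $2\epsilon$ improved to $\epsilon$). *Let Assumption 1 and the LEB condition hold, and let $\delta\in(0,1)$. Put $\rho_s=\max\{MR_{x,s},BR_{y,s}\}$, and suppose that*
$$
R_{x,1}\ge\frac{c\,\epsilon_0}{\epsilon^{1-\theta}},\qquad T\ge\max\{320,\ 8192\ln(S/\delta)\}\cdot\max_{s\le S}\frac{\rho_s^2}{\epsilon_{s-1}^2}. \tag{6}
$$
*Then RSPD achieves $P(\bar x_S)-P^*\le\epsilon$ with probability at least $1-\delta$. If $R_{x,1}$ and $T$ are within constant factors of their thresholds, the number of iterations is $\widetilde O(\epsilon^{-2(1-v\theta)})$.*

**Remark.** Condition (6) is the original four-term condition on $T$ in factored form. The notation $\widetilde O$ hides logarithmic factors in $\epsilon_0/\epsilon$ and $1/\delta$.

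*Proof.* Condition on the history before epoch $s$, drop the index $s$, and suppose $\Delta(x_0)\le a$. By induction and a union bound, it suffices to show that $\Delta(\bar x)\le a/2$ with probability at least $1-\delta/S$.

*The comparators are feasible.* Since $a>\epsilon$, the point $x'=x^*+\frac\epsilon a(x_0-x^*)$ lies between $x^*$ and $x_0$. Thus $x^*$ is also the minimizer nearest to $x'$, and $\Delta(x')\le\epsilon$ by convexity. The error bound at $x'$ gives
$$
\|x_0-x^*\|=\frac a\epsilon\|x'-x^*\|\le\frac{c\,a}{\epsilon^{1-\theta}}\le R_x . \tag{7}
$$
So $x^*\in X'$. Also $\bar x\in X'$, and therefore $\mathcal A(\bar x)\in Y'$ by Lemma 1.

*The noise is small.* Put $q_t=(2TB^2+\|Z_t\|^2)^{1/2}$. Since $\|e_t\|\le2B$ and $q_t\ge q_0$,
$$
q_{t+1}-q_t\le\frac{q_{t+1}^2-q_t^2}{2q_t}\le\Big\langle\frac{Z_t}{q_t},e_t\Big\rangle+\frac{2B^2}{q_0}.
$$
Summing over $t$ gives
$$
\|Z_T\|\le q_T\le B\sqrt{8T}+\sum_{t<T}\Big\langle\frac{Z_t}{q_t},e_t\Big\rangle . \tag{8}
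$$
For every $y\in Y'$, the last two terms of (2) therefore total at most $\rho\sqrt{8/T}+\frac1T\sum_tD_t$, where
$$
D_t=m_t+R_y\langle Z_t/q_t,e_t\rangle .
$$
The $D_t$ are martingale differences with $|D_t|\le4MR_x+4BR_y\le8\rho$. By (6) we have $\rho\sqrt{8/T}\le a/6$. By (6) and Azuma's inequality, $\frac1T\sum_tD_t\le a/8$ with probability at least $1-\delta/S$.

Each of the first two terms of (2) is at most $20\rho^2/(aT)\le a/16$, and the third equals $a/40$. On the event above,
$$
f(\bar x,y)-P^*\le\Big(\frac1{16}+\frac1{16}+\frac1{40}+\frac16+\frac18\Big)a<\frac a2\qquad\text{for all }y\in Y'. \tag{9}
$$
Taking $y=\mathcal A(\bar x)$ completes the induction.

For the iteration count, $R_{x,s}/\epsilon_{s-1}=O(\epsilon^{\theta-1})$, and
$$
R_{y,s}/\epsilon_{s-1}=O\big(\epsilon_{s-1}^{v-1}\epsilon^{v(\theta-1)}\big)=O(\epsilon^{v\theta-1}).
$$
Hence $ST=\widetilde O(\epsilon^{-2(1-v\theta)})$. ∎

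### 4.3 Variants without the Lipschitz Assumption

Assumption 1(4) served only to control distances between best responses. The primal gap controls these directly. The next lemma is a standard saddle-point estimate, related to Lemma 1 of Yan et al. (2020). Its proof is in Appendix C.

**Lemma 3.** *Let Assumption 1(3) hold with $v>0$. Let $x^*\in X^*$ and $y^*=\mathcal A(x^*)$. Then for all $x\in X$,*
$$
f(x,y^*)\ge P^*\qquad\text{and}\qquad\tfrac\lambda2\|\mathcal A(x)-y^*\|^p\le\Delta(x).
$$

**Theorem 4.** *Let Assumption 1(1)–(3) hold with $v>0$.*

*(a) Suppose $v=1$ and $\operatorname{dist}(x,X^*)^2\le2\Delta(x)/\mu$ on $X$. If $T_1\ge\max\{405M^2/\mu,\ 810LB^2\}/\epsilon_0$, then RSPD$^{\rm sc}$ achieves $\mathbb E\Delta(\bar x_S)\le\epsilon$. At the threshold it uses $O\big((M^2/\mu+LB^2)/\epsilon\big)$ iterations.*

*(b) Suppose the LEB condition holds. Run RSPD with dual radii $R_{y,s}=2(2\epsilon_{s-1}/\lambda)^{1/p}$ and parameters satisfying (6). Then $\Delta(\bar x_S)\le\epsilon$ with probability at least $1-\delta$. At the thresholds it uses $\widetilde O\big(\epsilon^{-2(1-\theta)}+\epsilon^{-2/(1+v)}\big)$ iterations.*

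**Remark.** Part (b) improves the exponent of Theorem 3 when $v<1$ and $0<\theta<1/(1+v)$. For $v=\theta=1/2$, it replaces $\epsilon^{-3/2}$ by $\epsilon^{-4/3}$.

*Proof.* (a) The proof of Theorem 2 uses the first inequality of (3) only at $x=x_0$, where it holds by the choice of $x^*$. By Lemma 3, the second holds with $\kappa=L$. So does (4), and the rest of the proof is unchanged.

(b) The derivations of (7) and (9) are valid for any dual radius, so only the final choice of $y$ changes. We may assume $\Delta(\bar x)>0$. Put
$$
\tau=\min\{1,a/\Delta(\bar x)\},\qquad y=y^*+\tau\big(\mathcal A(\bar x)-y^*\big).
$$
Lemma 3 gives $\frac\lambda2\|y_0-y^*\|^p\le a$ and $\frac\lambda2\|y-y^*\|^p\le\tau^p\Delta(\bar x)\le a$. Hence $y\in Y'$. By concavity, the inequality $f(\bar x,y^*)\ge P^*$, and (9),
$$
\min\{\Delta(\bar x),a\}=\tau\Delta(\bar x)\le f(\bar x,y)-P^*<a/2 .
$$
Thus $\Delta(\bar x)<a/2$. The count follows from $R_{y,s}/\epsilon_{s-1}=O(\epsilon^{1/p-1})$ and $1-1/p=1/(1+v)$. ∎

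## 5 Application

In the robust learning problem studied by Yan et al. (2019), $Y$ is the simplex, $\phi^*(y)=\frac{\lambda_1}2\|ny-\mathbf 1\|^2$ on $Y$, and $g(x)=\frac{\lambda_2}2\|x\|^2$. Take $X$ bounded, so that the stochastic gradients are bounded. Their choice $\lambda_1=\lambda_2=1/n$ gives $L=\mu=1/n$. The dual contribution to the iteration count is then $O(G^2B^2/(n\epsilon))$ by Theorem 2. Theorem 4(a) gives $O(B^2/(n\epsilon))$, independently of the Lipschitz constant of the vector of $n$ losses.

## 6 Conclusion

The fast rates of the restarted stochastic primal-dual method follow from the ordinary analysis of projected subgradient steps, once the dual noise is summed and centered at the restart point. The second moment of this sum gives the $O(1/T)$ theorem, and its tail gives the rates under a local error bound. The original constants are preserved, and the Lipschitz assumption on $\ell$ can be dropped at little extra cost.

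## Appendix A. Proof of Lemma 1

Optimality of $\mathcal A(x)$ means that $\ell(x)\in\partial\phi^*(\mathcal A(x))$. Assumption 1(3) therefore reads
$$
\tfrac\lambda2\|y-\mathcal A(x)\|^p\le f(x,\mathcal A(x))-f(x,y)\qquad(x\in X,\ y\in Y). \tag{10}
$$
Adding (10) at $(x,\mathcal A(x'))$ and at $(x',\mathcal A(x))$ gives
$$
\lambda\|\mathcal A(x)-\mathcal A(x')\|^p\le\langle\ell(x)-\ell(x'),\,\mathcal A(x)-\mathcal A(x')\rangle .
$$
Cauchy–Schwarz gives the first inequality of the lemma, and Assumption 1(4) gives the second. ∎

## Appendix B. Proof of Lemma 2

Since $f(x^*,y_t)\le P^*$ and $f$ is convex-concave,
$$
\begin{aligned}
f(x_t,y)-P^*&\le\langle\bar u_t,x_t-x^*\rangle+\langle\bar w_t,y-y_t\rangle\\
&=\langle u_t,x_t-x^*\rangle+\langle w_t,y-y_t\rangle+\langle e_t,y-y_0\rangle+m_t .
\end{aligned}
$$
Projections are nonexpansive, and $x^*\in X'$ and $y\in Y'$, so
$$
\begin{aligned}
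2\eta_x\langle u_t,x_t-x^*\rangle&\le\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2+\eta_x^2M^2,\\
2\eta_y\langle w_t,y-y_t\rangle&\le\|y_t-y\|^2-\|y_{t+1}-y\|^2+\eta_y^2B^2 .
\end{aligned}
$$
Substitute these bounds and average over $t<T$. The squared distances telescope, and $f(\bar x,y)\le\frac1T\sum_tf(x_t,y)$. This gives (2). ∎

## Appendix C. Proof of Lemma 3

For $\tau\in(0,1]$, put $z_\tau=(1-\tau)x^*+\tau x$. Convexity of $f(\cdot,\mathcal A(z_\tau))$ gives
$$
P^*\le f(z_\tau,\mathcal A(z_\tau))\le(1-\tau)P^*+\tau f(x,\mathcal A(z_\tau)),
$$
so $f(x,\mathcal A(z_\tau))\ge P^*$.

A finite lower semicontinuous convex function on a segment is continuous, so $\ell(z_\tau)\to\ell(x^*)$ as $\tau\to0$. The first inequality of Lemma 1, which does not use Assumption 1(4), then gives $\mathcal A(z_\tau)\to y^*$. Since $f(x,\cdot)$ is upper semicontinuous, $f(x,y^*)\ge P^*$. The second claim now follows from (10) with $y=y^*$. ∎
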